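# `GL-Focus`: Rank-Sensitive Design and Instance-Wise Minimax Optimality for Generalized Low-Rank Trace Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator `GL-LowPopArt` of Lee, Jang, Jun, Vojnović and Yun has an error governed by a design objective $\mathrm{GL}$, and it is known to be instance-wise optimal up to the condition number of the Hessian. We improve this guarantee in two ways. First, for every arm set and every self-concordant link, a multi-round estimator replaces the optimal value $\mathrm{GL}_{\min}$ by a rank-sensitive objective $\mathrm{GL}_r\le\mathrm{GL}_{\min}$, up to logarithmic factors. It needs no assumption on the singular values and no better initial estimate. The gain can be polynomial in the dimension. For all product and all rotation-invariant arm sets, $\mathrm{GL}_r$ is minimax optimal up to logarithms and the variation of the link's slope. Second, we determine the large-sample local minimax rate for every arm set, under passive and adaptive sampling. Our upper and lower bounds agree up to an absolute constant in Frobenius norm and up to one logarithm in operator norm, with no condition number.

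## 1 INTRODUCTION

Clicks, counts and pairwise preferences are often modeled by passing a linear measurement of a low-rank matrix through a nonlinear link. How accurately the matrix can be recovered depends on the available measurements, the curvature of the link, and the rank. The existing design theory accounts for the first two, but its objective is the same at rank one as at full rank. This paper develops design objectives that also use the rank.

**Problem Setting.** Let $\Theta_\star\in\mathbb R^{d_1\times d_2}$ be unknown, let $\mathcal X\subseteq\mathbb R^{d_1\times d_2}$ be an arm set, and put $d=d_1+d_2$. In each round the learner draws $X$ from a *design* $\pi\in\mathcal P(\mathcal X)$ and observes $y$ with density proportional to
$$\exp\big\{(y\langle X,\Theta_\star\rangle-m(\langle X,\Theta_\star\rangle))/g\big\}.$$
The function $m$ and the dispersion $g>0$ are known. With $\mu=\dot m$, the response has mean $\mu(\langle X,\Theta_\star\rangle)$ and variance $g\dot\mu(\langle X,\Theta_\star\rangle)$. In the *passive* scenario one known design is used throughout. In the *adaptive* scenario each design may depend on the past.

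**Related Works.** Lee et al. (2026), extending Jang et al. (2024) and improving on Fan et al. (2019) and Kang et al. (2022), prove that an accurate initial estimate and $N$ further samples from $\pi$ give
$$\|\widehat\Theta-\Theta_\star\|_{\rm op}^2\lesssim \frac{g\,\mathrm{GL}(\pi)\log(d/\delta)}{N}\tag{1}$$
with probability $1-\delta$ (their Theorem 3.1). The best design gives $\mathrm{GL}_{\min}=\inf_\pi\mathrm{GL}(\pi)$. Their upper and lower bounds differ by the condition number of the Hessian. They also ask whether a fully adaptive policy can beat $\mathrm{GL}_{\min}$ (item (2) of their future directions).

For linear rewards on Euclidean balls, Huang et al. (2021) showed that noisy subspace iteration saves a factor of the dimension; see also Kacham and Woodruff (2023). We use this idea and do not claim the saving in that case as new. The usual analyses of noisy iteration (Hardt and Price, 2014; Balcan et al., 2016; Aguié et al., 2026) need the noise to be especially small along the unknown leading eigenvectors. A general arm set gives no such control, and overcoming this is our main technical task.

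The restriction of Fisher information to a tangent space is the classical constrained Cramér–Rao bound (Stoica and Ng, 1998). Bastani (2024) proves the corresponding asymptotic normality for symmetric low-rank sensing. Chaudhuri et al. (2015) analyze two-stage designs in regular parametric models.

**Main Contributions.**

- We propose `GL-Focus` and prove, for every arm set and every $\Theta_\star$ of rank at most $r$,
$$\|\widehat\Theta-\Theta_\star\|_{\rm op}^2\lesssim_{\log}g\,\mathrm{GL}_r/N.$$
This answers the question of Lee et al. affirmatively. The result extends to approximately low-rank matrices, and a version that is not told $r$ is never worse than (1). (Section 3.1)
- For a fixed instance and large $N$, we replace $\mathrm{GL}$ by a tangent-space objective. This improves (1) for passive designs too. (Section 3.5)
- We prove lower bounds against all adaptive policies. They match the tangent-space objective on every arm set, which removes the condition number. They also show that $\mathrm{GL}_r$ is the right uniform rate on two broad families of arm sets. (Section 4)

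## 2 TECHNICAL PRELIMINARIES

**Notation.** The symbols $\lesssim$ and $\asymp$ hide absolute constants only, and a subscript $\log$ also hides logarithms. Singular values $\sigma_j(\cdot)$ are in decreasing order. The dilation of $A$ is $\mathcal H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. We write $A\otimes A$ for the operator $B\mapsto\langle A,B\rangle A$. The Hessian and its norm are
$$H(\pi;\Theta)=\mathbb E_{X\sim\pi}\big[\dot\mu(\langle X,\Theta\rangle)\,X\otimes X\big],\qquad\|A\|_H^2=\langle A,HA\rangle.$$
Infima over designs run over those with invertible Hessian, and a passive design is assumed to have this property.

For a positive semidefinite operator $\Sigma$ and a Gaussian matrix $G\sim\mathcal N(0,\Sigma)$, define
$$\mathsf V(\Sigma)=\mathbb E\,\mathcal H(G)^2=\mathrm{diag}(\mathbb EGG^\top,\mathbb EG^\top G),\qquad v_{\rm op}(\Sigma)=\|\mathsf V(\Sigma)\|_{\rm op},\qquad v_F(\Sigma)=\mathrm{tr}\,\Sigma.$$
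The objective in (1) is $\mathrm{GL}(\pi)=v_{\rm op}(H(\pi;\Theta_\star)^{-1})$. For a complex matrix $Y$, let $\mathrm{orth}(Y)=Y(Y^*Y)^{-1/2}$, and let $\mathrm{span}_{\mathbb R}(Y)$ be the span of the real and imaginary parts of its columns.

**Assumptions.** We work in the setting of Lee et al., with the full matrix space as parameter space.

**Assumption 1.** $\mathcal X$ is compact, spans $\mathbb R^{d_1\times d_2}$, and lies in the operator-norm unit ball.

**Assumption 2.** $\dot\mu>0$ and $|\ddot\mu|\le R_s\dot\mu$.

Assumption 2 gives $\dot\mu(z)\le e^{R_s|z-z'|}\dot\mu(z')$. Let $\kappa_\star$ and $L_\star$ be the minimum and maximum of $\dot\mu(\langle X,\Theta_\star\rangle)$ over $\mathcal X$.

**Tools.** We use three standard facts.

**(F1)** If $\mathbb E\,\xi\otimes\xi\preceq\Sigma$ and $G\sim\mathcal N(0,\Sigma)$, then $\mathbb E\|\mathcal L\xi\|^2\le\mathbb E\|\mathcal LG\|^2$ for every real-linear map $\mathcal L$ into a real or complex Euclidean space. In particular $\mathsf V$, $v_{\rm op}$ and $v_F$ are monotone in $\Sigma$.

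**(F2)** (Minsker, 2018, Corollary 3.1.) Let $A$ be a random $a\times b$ matrix with $\|\mathbb EAA^\top\|_{\rm op}\vee\|\mathbb EA^\top A\|_{\rm op}\le v$, where $v$ is known. From $n$ independent copies, the matrix Catoni estimator of $\mathbb EA$ has operator-norm error at most $\sqrt{2v\log(2(a+b)/\delta)/n}$ with probability $1-\delta$.

**(F3)** (Median selection; see Hsu and Sabato, 2016.) Suppose each of $M$ independent estimates is within $\varepsilon$ of a target with probability at least $3/4$. Select the estimate at the center of the smallest ball containing more than half of them. It is within $3\varepsilon$ of the target with probability at least $1-e^{-M/8}$.

## 3 `GL-Focus`: A SUBSPACE-TARGETED ESTIMATOR

### 3.1 Overview of `GL-Focus`

As in `GL-LowPopArt`, Stage I supplies an initial estimate $\Theta_0$ from separate data. We condition on it, write $N$ for the remaining budget, and put
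$$\Delta=\Theta_\star-\Theta_0,\qquad\zeta=\|\Delta\|_{\rm nuc}.$$
A sample from a design $\pi$ gives the score and the one-sample estimator of Lee et al.:
$$\Psi=\big(y-\mu(\langle X,\Theta_0\rangle)\big)X,\qquad\xi=H(\pi;\Theta_0)^{-1}\Psi.$$
Stage II searches for a subspace of dimension $O(r)$ that captures the large part of $\mathcal H(\Theta_\star)$. Stage III estimates $\mathcal H(\Theta_\star)$ on that subspace. Each design therefore needs to be accurate in only $O(r)$ directions.

**Definition 3.1 (Rank-$r$ GL-design).** For a nonzero subspace $\mathcal U\subseteq\mathbb R^d$, let
$$\gamma(\mathcal U,\pi;\Theta)=\max_{z\in\mathcal U,\ \|z\|=1}z^\top\mathsf V\big(H(\pi;\Theta)^{-1}\big)z,\qquad \mathrm{GL}_r(\Theta)=\sup_{\dim\mathcal U\le r}\ \inf_\pi\ \gamma(\mathcal U,\pi;\Theta).$$
Write $\mathrm{GL}_r=\mathrm{GL}_r(\Theta_\star)$. A design is *adapted to* $\mathcal U$ if it minimizes $\gamma(\mathcal U,\cdot\,;\Theta_0)$ within a factor of two. Finding one is a convex problem.

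**Algorithm 1 (`GL-Focus`).** The input is $(\Theta_0,r,N,\delta)$. Let $k_0$ be the power of two in $[2r,4r)$, and set
$$p=1+\log_2k_0,\quad\eta=\frac1{160p},\quad T=\Big\lceil\frac{\log d}\eta\Big\rceil,\quad M=\Big\lceil8\log\frac2\delta\Big\rceil,\quad n=\Big\lfloor\frac N{2pTM}\Big\rfloor.$$
Run Stages II and III independently $M$ times. Select one output by (F3) in operator norm, and return its best rank-$r$ approximation. If $n=0$, use $\Theta_0$ in place of the selected output. Below, $\Omega$ and $\Omega_t$ are fresh $d\times2k$ matrices of independent standard complex Gaussians.

*Stage II (search).* If $d\le16k_0$, set $\mathcal U=\mathbb R^d$. Otherwise start from $\mathcal U=\{0\}$ and perform the following *phase* for $k=k_0,k_0/2,\dots,1$.

1. Let $P$ project onto $\mathcal U^\perp$. Set $Z_0=\mathrm{orth}(\Omega)$, and draw $t_*$ uniformly from $\{0,\dots,T-1\}$.
2. For $t=0,\dots,t_*$, choose $\pi_t$ adapted to $\mathrm{span}_{\mathbb R}(PZ_t)$, and let $\gamma_t$ be its objective value. Let $\bar\Theta_t$ be $\Theta_0$ plus the average of $\xi$ over $n$ samples from $\pi_t$. With $G\sim\mathcal N(0,H(\pi_t;\Theta_0)^{-1})$, set
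$$S_t=\frac{13g}n\Big(\mathbb E_G\big[P\mathcal H(G)PZ_tZ_t^*P\mathcal H(G)P\big]+\frac{\gamma_t}dI\Big),$$
$$Y_t=P\mathcal H(\bar\Theta_t)PZ_t+\frac{S_t^{1/2}\Omega_t}{\eta\sqrt k},\qquad Z_{t+1}=\mathrm{orth}(Y_t).$$
3. Add $\mathrm{span}_{\mathbb R}(Z_{t_*})$ and $\mathrm{span}_{\mathbb R}(Y_{t_*})$ to $\mathcal U$.

*Stage III (estimation).* Let $\Pi$ project onto $\mathcal U$. Draw $pTn$ samples from the design of Lemma A.4, which is a mixture of two adapted designs. Let $B$ be $\mathcal H(\Theta_0)\Pi$ plus the Catoni estimate of $\mathbb E\,\mathcal H(\xi)\Pi$ at failure probability $1/10$. Output the upper-right $d_1\times d_2$ block of $B+B^\top(I-\Pi)$.

**Theorem 3.1 (Error rate of `GL-Focus`).** *Let $r\ge1$, $\delta\in(0,1)$, and let $\Theta_\star$ be any matrix. Suppose that*
$$R_s\zeta\le1,\qquad L_\star\zeta^2\le g,\qquad R_s^2L_\star\zeta^4\le\frac{g\log(d/\delta)}N.\tag{2}$$
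*Then Algorithm 1 uses at most $N$ samples, $\mathrm{rank}(\widehat\Theta)\le r$, and with probability at least $1-\delta$,*
$$\|\widehat\Theta-\Theta_\star\|_{\rm op}\lesssim\sigma_{r+1}(\Theta_\star)+\sqrt{\frac{g\,\mathrm{GL}_r}N\,\log^6(2r)\,\log d\,\log\frac2\delta}.$$

**Corollary 3.1 (Unknown rank).** *Suppose (2) holds and $\mathrm{rank}(\Theta_\star)\le r$. There is an estimator that is not given $r$ and satisfies, with probability at least $1-\delta$, $\mathrm{rank}(\widehat\Theta)\le r$ and*
$$\|\widehat\Theta-\Theta_\star\|_{\rm op}^2\lesssim\frac{g\log(d/\delta)}N\min\big\{\mathrm{GL}_{\min},\ \mathrm{GL}_r\log^6(2r)\log^2d\big\}.$$

Both are proved in Appendix A. Algorithm 1 never evaluates $\mathrm{GL}_r$. The estimator of the corollary does use the numbers $\mathrm{GL}_k(\Theta_0)$, and we make no computational claim for it.

### 3.2 $\mathrm{GL}_r$: A Rank-Sensitive Experimental Design

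In $\mathrm{GL}_{\min}$, one design must serve all directions. In $\mathrm{GL}_r$, the design is chosen after $r$ directions have been revealed. Theorem 3.1 thus says that a rank-$r$ matrix can be learned at nearly the worst-case cost of learning its action on $r$ known vectors.

We evaluate this cost for two families. Call $\mathcal X$ a *product set* if $\mathcal X=\{xz^\top:x\in\mathcal X_1,z\in\mathcal X_2\}$ with $\mathcal X_1,\mathcal X_2$ compact. Call it *invariant* if $O\mathcal XO'=\mathcal X$ for all orthogonal $O,O'$. Let $\mathrm{GL}_r^\circ$ be the objective for $\dot\mu\equiv1$. Define
$$\mathsf a(\mathcal X_1)=\inf_{\nu\in\mathcal P(\mathcal X_1)}\mathrm{tr}\big[(\mathbb E_\nu xx^\top)^{-1}\big],\qquad\mathsf b_r(\mathcal Y)=\sup\Big\{\|W\|_F^2:W\text{ has }r\text{ columns},\ \max_{Y\in\mathcal Y}\|YW\|_F\le1\Big\}.$$
Here $\mathcal Y$ is a set of matrices, or of vectors regarded as rows.

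**Proposition 3.1.**

1. *$\mathrm{GL}_r$ is nondecreasing in $r$, $\mathrm{GL}_d=\mathrm{GL}_{\min}$, and $\mathrm{GL}_{jr}\le j^2\mathrm{GL}_r$ for integers $j\ge1$. Also $\mathrm{GL}_r^\circ/L_\star\le\mathrm{GL}_r\le\mathrm{GL}_r^\circ/\kappa_\star$.*
2. *For a product set, $\mathrm{GL}_r^\circ\asymp\mathsf a(\mathcal X_1)\mathsf b_r(\mathcal X_2)\vee\mathsf a(\mathcal X_2)\mathsf b_r(\mathcal X_1)$.*
3. *For an invariant set, $\mathrm{GL}_r^\circ\asymp d_1^2\,\mathsf b_r(\mathcal X)\vee d_2^2\,\mathsf b_r(\mathcal X^\top)$.*

The proof is in Appendix B.

### 3.3 Comparison with Prior Works

Table 1 evaluates both objectives. The gain over (1) can be as large as the dimension divided by the rank. Some arm sets, such as the operator-norm ball, allow no gain.

**Table 1.** Orders of the objectives for $d_1=d_2=\bar d$, $r\le\bar d$ and $\dot\mu\equiv1$.

| Arm set | $\mathrm{GL}_{\min}$ (Lee et al.) | $\mathrm{GL}_r$ (Theorem 3.1) |
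|---|---|---|
| Schatten-$q$ unit ball, $2\le q\le\infty$ | $\bar d^{\,2+2/q}$ | $\bar d^{\,2}r^{2/q}$ |
| Product of Euclidean unit balls | $\bar d^{\,3}$ | $\bar d^{\,2}r$ |
| Product of $\ell_q$ unit balls, $1\le q\le2$, with $r=1$ | $\bar d^{\,3}$ | $\bar d^{\,1+2/q}$ |

The improvement does not need a better Stage I. With $L_\mu\ge L_\star$ a global bound on $\dot\mu$, the proof of (1) in Appendix C of Lee et al. uses
$$R_s\zeta\lesssim1,\qquad L_\mu^2\zeta^2\lesssim\kappa_\star g,\qquad R_sL_\mu\zeta^2\lesssim\lambda_{\min}(H)\sqrt{g\,\mathrm{GL}(\pi)\log(d/\delta)/N}.$$
We have $\lambda_{\min}(H)^2\,\mathrm{GL}(\pi)\le(d_1\vee d_2)\lambda_{\min}(H)\le\mathrm{tr}(H)/(d_1\wedge d_2)\le L_\star$. These conditions therefore imply (2) up to absolute constants.

### 3.4 Proof Sketch of Theorem 3.1

An adapted design bounds the total noise in a matrix product, but all of that noise may lie along the unknown eigenvectors. However, its second moment is dominated by the known matrix $S_t$, even after including the bias from the link. Adding Gaussian noise of the same shape then protects every fixed subspace, whether or not we know it. Complex Gaussians are used because, by Jensen's formula, they never decrease an expected log-determinant.

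We track the log-volume of the projection of $Z_t$ onto the leading eigenspace. This potential is at most zero, so at a typical time $Y_t$ has nearly maximal volume. Removing such a block gives
$$\sigma_{\lfloor k/2\rfloor+1}(\text{new residual})\le e^{O(\eta)}\big(\sigma_{k+1}(\text{old residual})\vee\text{noise level}\big)$$
on average. After $p\asymp1/\eta$ phases, this bounds the operator norm of the residual.

The potential is a block form of the log-overlap used for the power method, for example by Ene and Nguyen (2026). Gaussian regularization of determinants appears in Śniady (2002). The removal step follows the maximal-volume principle of Goreinov and Tyrtyshnikov (2001).

### 3.5 Refinement on the Tangent Space

Once the nonzero singular values are visible to Stage I, no search is needed and the variance can be reduced further.

Let $\mathcal D=\{\pi\}$ in the passive scenario and $\mathcal D=\mathcal P(\mathcal X)$ in the adaptive one. For a matrix $\Theta$, let $\mathcal T(\Theta)=\{A:P_1AP_2=0\}$, where $P_1,P_2$ project onto the orthogonal complements of its column and row spaces. For a subspace $\mathcal S$ of matrices, let $\Sigma_{\mathcal S}(\pi;\Theta)$ be the inverse of the compression of $H=H(\pi;\Theta)$ to $\mathcal S$, extended by zero. Equivalently,
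$$\langle F,\Sigma_{\mathcal S}F\rangle=\sup_{W\in\mathcal S}\big\{2\langle F,W\rangle-\|W\|_H^2\big\}.\tag{3}$$

**Definition 3.2 (Tangent design).** For $\bullet\in\{{\rm op},F\}$, let
$$\mathrm{TL}_\bullet=\inf_{\pi\in\mathcal D}v_\bullet\big(\Sigma_{\mathcal T(\Theta_\star)}(\pi;\Theta_\star)\big).$$

By (3), $\mathrm{TL}_{\rm op}\le\inf_{\pi\in\mathcal D}\mathrm{GL}(\pi)$. If $U,V$ are the $r$ left and right singular vectors of $\Theta_\star$, tangent matrices satisfy $\|A\|_F^2\le\|U^\top A\|_F^2+\|AV\|_F^2$. Hence $\mathrm{TL}_F\le2r\,\mathrm{TL}_{\rm op}$.

The estimator `GL-Tangent` has three steps.

1. Choose $\pi\in\mathcal D$ minimizing $v_\bullet(\Sigma_0)$ within a factor of two, where $\Sigma_0=\Sigma_{\mathcal T(\Theta_0)}(\pi;\Theta_0)$.
2. Estimate $\mathbb E\,\Sigma_0\Psi$ from $N$ samples. Use (F2) if $\bullet={\rm op}$. If $\bullet=F$, apply (F3) to $M=\lceil8\log(2/\delta)\rceil$ block averages.
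3. Add $\Theta_0$ and take the best rank-$r$ approximation.

**Theorem 3.2 (Error rate of `GL-Tangent`).** *Let $\Theta_\star$ and $\Theta_0$ have rank $r\ge1$, and put $\sigma=\sigma_r(\Theta_\star)$. Suppose that $N\ge M$ and*
$$R_s\zeta\le1,\qquad L_\star\zeta^2\le g\wedge\frac{\sigma^2}{32\,\mathrm{TL}_\bullet},\qquad\Big(R_s+\frac1\sigma\Big)^2L_\star\zeta^4\le\frac gN.\tag{4}$$
*Then, for $\bullet={\rm op}$ and $\bullet=F$ respectively, with probability at least $1-\delta$,*
$$\|\widehat\Theta-\Theta_\star\|_{\rm op}^2\lesssim\frac{g\,\mathrm{TL}_{\rm op}\log(d/\delta)}N,\qquad\|\widehat\Theta-\Theta_\star\|_F^2\lesssim\frac{g\,\mathrm{TL}_F\log(2/\delta)}N.$$

The proof is in Appendix C.

**Remark 1 (Cost of Stage I).** Take any estimator with error $O(N_1^{-1/2})$ from $N_1$ samples, such as the penalized MLE (Lee et al., Theorem 3.2). Zeroing its singular values below $N_1^{-1/4}$ recovers the rank when $N_1$ is large. For a fixed instance and confidence level, $N_1=\lceil N^{2/3}\rceil=o(N)$ therefore gives both (2) and (4) for all large $N$.

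## 4 LOCAL MINIMAX LOWER BOUNDS

**Theorem 4.1.** *Fix $\Theta_\star$ and $r\ge1$. There are $K,N_0$, depending on the instance but not on the policy, such that the following hold for all $N\ge N_0$ and every estimator based on $N$ samples.*

*(a) Let $\mathrm{rank}(\Theta_\star)=r$ and $\bullet\in\{{\rm op},F\}$. For every policy with designs in $\mathcal D$, there is a rank-$r$ matrix $\Theta$ with $\|\Theta-\Theta_\star\|_F\le K/\sqrt N$ and*
$$\mathbb P_\Theta\Big(\|\widehat\Theta-\Theta\|_\bullet^2\ge\frac{g\,\mathrm{TL}_\bullet}{200N}\Big)\ge\frac18.$$

*(b) Let $\mathcal X$ be a product set or an invariant set. For every adaptive policy, there is a $\Theta$ with $\mathrm{rank}(\Theta-\Theta_\star)\le r$, $\|\Theta-\Theta_\star\|_F\le K/\sqrt N$ and*
$$\mathbb P_\Theta\Big(\|\widehat\Theta-\Theta\|_{\rm op}^2\ge\frac{\kappa_\star}{L_\star}\cdot\frac{g\,\mathrm{GL}_r}{400N}\Big)\ge\frac18.$$

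*Proof sketch.* The dual of the design problem gives directions about which no design is very informative. We apply Assouad's method to a weighted hypercube in these directions. In (a) they are tangent to the rank-$r$ matrices. In (b) they can be chosen with a common $r$-dimensional row or column space. Appendix D has the full proof.

**Instance-wise Optimality.** Combine part (a) with Theorem 3.2 and Remark 1, at total failure probability $1/10$. Step 1 of Appendix C shows that nearby rank-$r$ matrices have tangent objective $\lesssim\mathrm{TL}_\bullet$, so the upper bound applies across the neighborhood. The local minimax squared Frobenius error is therefore of order $g\,\mathrm{TL}_F/N$, with absolute constants, for every arm set and link. In operator norm the squared bounds differ by $O(\log d)$.

**Uniform Optimality.** At $\Theta_\star=0$ we have $\kappa_\star=L_\star$, and the alternatives in (b) have rank at most $r$. There, Theorem 3.1 is optimal up to logarithms for every link. At any other $\Theta_\star$ of rank at most $r$, the alternatives have rank at most $2r$ and $\mathrm{GL}_{2r}\le4\,\mathrm{GL}_r$. The only further loss is $L_\star/\kappa_\star$, which equals one in the linear model.

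**Adaptivity Is Needed.** In every row of Table 1, each passive design incurs squared error $\gtrsim g\,\mathrm{GL}_{\min}/N$ on some rank-one matrix (Appendix D).

## 5 APPLICATIONS

### 5.1 One-Bit Matrix Completion

The ratio between $\mathrm{GL}$ and the optimal rate is unbounded even in fixed dimension. Take the logistic link, the four arms $e_ie_j^\top$, and
$$\Theta_\star=\begin{pmatrix}a&1\\1&1/a\end{pmatrix},\qquad a\ge1.$$
Every design has $\mathrm{GL}(\pi)\ge1/\dot\mu(a)\ge e^a$. Tangent matrices satisfy $A_{11}=a(A_{12}+A_{21})-a^2A_{22}$, and the other three entries have curvature at least $\dot\mu(1)$. Under uniform sampling, $\|A\|_F^2\lesssim a^4\|A\|_H^2$ on the tangent space. Hence $\mathrm{TL}_{\rm op}\le\mathrm{TL}_F\lesssim a^4$, and the leading error term is polynomial in $a$ instead of exponential.

### 5.2 Bilinear Dueling Bandits

In the dueling model of Lee et al., item $\phi$ beats item $\phi'$ with probability $\mu(\phi^\top\Theta_\star\phi')$. Features have norm at most one, and the arms form a product set. Suppose $\dot\mu\le L_\mu$ and $\mathrm{rank}(\Theta_\star)\le r$.

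Each Borda score, which is an average of winning probabilities, is estimated within $L_\mu\|\widehat\Theta-\Theta_\star\|_{\rm op}$. Exploring with `GL-Focus` and then committing gives regret at most $N_1+N+2L_\mu T'\|\widehat\Theta-\Theta_\star\|_{\rm op}$ over $T'$ rounds. For large $T'$, optimizing $N$ makes this $\lesssim_{\log}\mathrm{GL}_r^{1/3}(L_\mu T')^{2/3}$. For features in the Euclidean ball, the second row of Table 1 applies.

## 6 CONCLUSION

Adaptive sampling replaces $\mathrm{GL}_{\min}$ by $\mathrm{GL}_r$ on every arm set, with no condition on the singular values. At a fixed instance, the tangent objective gives the local minimax rate without a condition number. We do not claim that $\mathrm{GL}_r$ is optimal beyond product and invariant sets, and we have not optimized the power of $\log(2r)$.

## A PROOF OF THEOREM 3.1 – ERROR BOUND OF `GL-Focus`

### A.1 Moments of the Score

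**Lemma A.1.** *Suppose $R_s\zeta\le1$ and $L_\star\zeta^2\le g$. For any design, write $H_0=H(\pi;\Theta_0)$. Then $e^{-1}H(\pi;\Theta_\star)\preceq H_0\preceq eH(\pi;\Theta_\star)$, and*
$$\mathbb E\,\Psi\otimes\Psi\preceq11gH_0,\qquad\mathbb E\Psi=H_0\Delta+b\quad\text{with}\quad b\otimes b\preceq2R_s^2L_\star\zeta^4H_0.$$

*Proof.* Let $z_0=\langle X,\Theta_0\rangle$ and $z_\star=\langle X,\Theta_\star\rangle$, so that $|z_0-z_\star|\le\zeta$. Between these points $\dot\mu$ varies by a factor of at most $e$. This proves the first claim, and shows that $\dot\mu\le e\sqrt{L_\star\dot\mu(z_0)}$ on that interval. Therefore
$$\mathbb E[(y-\mu(z_0))^2\mid X]=g\dot\mu(z_\star)+(\mu(z_\star)-\mu(z_0))^2\le(e+e^2)\,g\,\dot\mu(z_0)\le11g\dot\mu(z_0).$$
The remainder $\rho(X)=\mu(z_\star)-\mu(z_0)-\dot\mu(z_0)(z_\star-z_0)$ satisfies $|\rho(X)|\le\frac e2R_s\zeta^2\sqrt{L_\star\dot\mu(z_0)}$. With $b=\mathbb E[\rho(X)X]$, Jensen's inequality gives $\langle W,b\rangle^2\le\frac{e^2}4R_s^2L_\star\zeta^4\|W\|_{H_0}^2$ for every $W$. ∎

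Assume for now that $n\ge1$. Since $2pTM\ge\log(d/\delta)$, condition (2) gives $R_s^2L_\star\zeta^4\le g/n$. Adding variance and squared bias, we get, conditionally on the past,
$$\mathbb E\,(\bar\Theta_t-\Theta_\star)\otimes(\bar\Theta_t-\Theta_\star)\preceq\frac{13g}nH(\pi_t;\Theta_0)^{-1}.\tag{5}$$
Define
$$\Gamma=\mathrm{GL}_{16k_0}(\Theta_0),\qquad\epsilon^2=26g\Gamma/n,\qquad\tau=\epsilon/\eta^2.$$
Lemma A.1 and Proposition 3.1(1) give $\Gamma\le64^2e\,\mathrm{GL}_r$.

### A.2 Gaussian Smoothing of Volumes

For a matrix $A$ with $s$ rows, let $\mathrm{vol}(A)=\det(AA^*)^{1/2}=\prod_{j\le s}\sigma_j(A)$.

**Lemma A.2.** *Let $s\le k$, let $A,E\in\mathbb C^{s\times2k}$ be fixed, and let $\Omega\in\mathbb C^{s\times2k}$ be standard complex Gaussian. Put $B=A+E+\Omega$. Then $\mathbb E(BB^*)^{-1}\preceq I/k$, and*
$$\mathbb E\log\mathrm{vol}(B)\ge\log\mathrm{vol}(A)-\|E\|_F-\frac{\|E\|_F^2}{2k}.$$

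*Proof.* The $(1,1)$ entry of $(BB^*)^{-1}$ is the inverse squared distance from the first row to the span of the others. Given the other rows, this squared distance is the squared norm of a shifted standard complex Gaussian in dimension $2k-s+1\ge k+1$. It stochastically dominates a $\mathrm{Gamma}(k+1,1)$ variable, whose inverse has mean $1/k$. The same argument applies to $OB$ for every unitary $O$, which proves the first claim.

For the second claim we may assume $\mathrm{vol}(A)>0$. Choose a $2k\times s$ isometry $O$ with $|\det(AO)|=\mathrm{vol}(A)$. The polynomial $f(z)=\det(AO+z\Omega O)$ satisfies $|f(z)|\le\mathrm{vol}(A+z\Omega)$. By Jensen's formula, the mean of $\log|f|$ over the unit circle is at least $\log|f(0)|$. Since $e^{i\theta}\Omega$ has the law of $\Omega$,
$$\mathbb E\log\mathrm{vol}(A+\Omega)\ge\log\mathrm{vol}(A).$$
Next, $A+\Omega=B-E$, and concavity of $\log\det$ gives
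$$\begin{aligned}2\log\mathrm{vol}(B-E)-2\log\mathrm{vol}(B)&\le\mathrm{tr}\big[(BB^*)^{-1}(EE^*-EB^*-BE^*)\big]\\&\le\mathrm{tr}\big[(BB^*)^{-1}EE^*\big]+2\|E\|_F\sqrt{\mathrm{tr}(BB^*)^{-1}}.\end{aligned}$$
By the first claim and $s\le k$, the right side has expectation at most $\|E\|_F^2/k+2\|E\|_F$. ∎

### A.3 One Phase of the Search

We use two classical inequalities (Horn and Johnson, 1991, Chapter 3):
$$\prod_{j\le s}\sigma_j(AB)\le\prod_{j\le s}\sigma_j(A)\sigma_j(B),\qquad\sum_j|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|_{\rm nuc}.\tag{6}$$
A phase adds at most $8k$ dimensions to $\mathcal U$, so $\dim\mathcal U<16k_0<d$ throughout the search. Hence $P\ne0$. By induction, almost surely $PZ_t\ne0$, $\gamma_t>0$, $S_t\succ0$, and $Y_t$ has full column rank.

**Lemma A.3.** *Let $P$ and $P_+$ project onto $\mathcal U^\perp$ before and after phase $k$. Put $R=P\mathcal H(\Theta_\star)P$ and $R_+=P_+RP_+$. Conditionally on the earlier phases, there is a random variable $\chi\ge0$ with $\mathbb E\chi\le16\eta$ and*
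$$\sigma_{\lfloor k/2\rfloor+1}(R_+)\vee\tau\le e^\chi\big(\sigma_{k+1}(R)\vee\tau\big).$$

*Proof.* Let $\beta=\sigma_{k+1}(R)\vee\tau$, and let $s\le k$ be the number of singular values of $R$ exceeding $\beta$. If $s=0$, take $\chi=0$. Otherwise let $U\in\mathbb R^{d\times s}$ hold the corresponding orthonormal eigenvectors, so that $U^\top R=\Lambda U^\top$ with $\Lambda$ diagonal. For the analysis, continue the iteration up to $t=T-1$. The index $t_*$ is independent of this trajectory.

*Step 1: size of the noise.* Write $Y_t=RZ_t+F_t$, where
$$F_t=E_t+\frac{S_t^{1/2}\Omega_t}{\eta\sqrt k},\qquad E_t=P\mathcal H(\bar\Theta_t-\Theta_\star)PZ_t.$$
Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Applying (5) and (F1) to $u^*E_t$ for each $u\in\mathbb C^d$ shows that $\mathbb E_tE_tE_t^*\preceq S_t$.

The real and imaginary parts of $PZ_t$ lie in the subspace to which $\pi_t$ is adapted. Thus $\mathbb E_G\|\mathcal H(G)PZ_t\|_F^2\le2k\gamma_t$. That subspace has dimension at most $4k$, so $\gamma_t\le2\Gamma$ and $\mathrm{tr}\,S_t\le3k\epsilon^2$. It follows that $\mathbb E\|F_t\|_F^2\le3k\epsilon^2(1+2/\eta^2)\le9k\epsilon^2/\eta^2$. Since $F_t$ has $2k$ columns,
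$$\mathbb E\|F_t\|_{\rm nuc}\le5\eta k\tau.\tag{7}$$

*Step 2: the potential.* Define
$$\varphi_t=\log\mathrm{vol}(U^\top Z_t)\le0,\qquad D_t=\sum_{j\le s}\log\frac{\sigma_j(R)}{\sigma_j(Y_t)}.$$
By (6), $\varphi_0\ge\log\mathrm{vol}(U^\top\Omega)-s\log\|\Omega\|_F$. The first claim of Lemma A.2 and concavity of $\log\det$ give $\mathbb E\log\mathrm{vol}(U^\top\Omega)\ge\frac s2\log k$. Also $\mathbb E\log\|\Omega\|_F\le\frac12\log(2kd)$. Hence
$$\mathbb E\varphi_0\ge-\tfrac s2\log(2d)\ge-k\log d.$$

Let $C=U^\top S_tU\succ0$ and $W=\eta\sqrt k\,C^{-1/2}$. Then
$$WU^\top Y_t=W\Lambda U^\top Z_t+WU^\top E_t+C^{-1/2}U^\top S_t^{1/2}\Omega_t.$$
The matrix $C^{-1/2}U^\top S_t^{1/2}$ has orthonormal rows. Given the history, the last term is therefore a standard complex Gaussian matrix independent of $E_t$. Moreover, $\mathbb E_t\|WU^\top E_t\|_F^2\le\eta^2ks\le\eta^2k^2$. Apply Lemma A.2 given $E_t$, average over $E_t$, and cancel $\det W$. This gives
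$$\mathbb E_t\log\mathrm{vol}(U^\top Y_t)\ge\varphi_t+\sum_{j\le s}\log\sigma_j(R)-2\eta k.$$
Since $Y_t=Z_{t+1}(Y_t^*Y_t)^{1/2}$, inequality (6) gives
$$\log\mathrm{vol}(U^\top Y_t)\le\varphi_{t+1}+\sum_{j\le s}\log\sigma_j(Y_t).$$
Together with $\varphi_{t+1}\le0$ and $\mathbb E\|Y_t\|_F<\infty$, these two bounds show inductively that all the logarithms are integrable. They also give $\mathbb ED_t\le\mathbb E\varphi_{t+1}-\mathbb E\varphi_t+2\eta k$. Averaging over $t$,
$$\mathbb ED_{t_*}\le\frac{k\log d}T+2\eta k\le3\eta k.\tag{8}$$

*Step 3: removing the block.* Drop the index $t_*$. Put $\widetilde R=R+FZ^*$, so that $\widetilde RZ=Y$. Let $l=0$, or let $l\ge1$ with $\sigma_l(R_+)>0$. Let $A_1,B_1$ hold the top $s$ left and right singular vectors of $Y$. Let $A_2,B_2$ hold the top $l$ left and right singular vectors of $R_+$.

The columns of $A_2$ and $B_2$ lie in the range of $P_+$, so they are orthogonal to the columns of $Y$ and $Z$. Thus $[A_1,A_2]$ and $[ZB_1,B_2]$ have orthonormal columns. Furthermore $A_2^*\widetilde RZB_1=A_2^*YB_1=0$ and $A_2^*\widetilde RB_2=A_2^*R_+B_2$. The matrix $[A_1,A_2]^*\widetilde R[ZB_1,B_2]$ is therefore block triangular, and (6) yields
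$$\prod_{j\le s}\sigma_j(Y)\prod_{j\le l}\sigma_j(R_+)\le\prod_{j\le s+l}\sigma_j(\widetilde R).$$
For $x,x'\ge0$ we have $\log x\le\log(x'\vee\beta)+|x-x'|/\beta$. By the second inequality in (6), the logarithm of the right side is at most
$$\sum_{j\le s}\log\sigma_j(R)+l\log\beta+\|F\|_{\rm nuc}/\tau.$$
Put $\Xi=D+\|F\|_{\rm nuc}/\tau$. The case $l=0$ shows that $\Xi\ge0$. For $l=\lfloor k/2\rfloor+1$ we get $\sigma_l(R_+)\le\beta e^{\Xi/l}$, which also holds trivially if $\sigma_l(R_+)=0$. By (7) and (8), $\mathbb E\Xi\le8\eta k$. Take $\chi=\Xi/l$. ∎

### A.4 The Design for Stage III

**Lemma A.4.** *Let $\Pi$ project onto a nonzero subspace $\mathcal U$ of dimension at most $16k_0$. For $G\sim\mathcal N(0,H(\pi;\Theta_0)^{-1})$, put $\mathsf K(\pi)=\mathbb E\,\mathcal H(G)\Pi\mathcal H(G)$. Some mixture $\pi$ of two adapted designs satisfies $\gamma(\mathcal U,\pi;\Theta_0)\le4\Gamma$ and $\|\mathsf K(\pi)\|_{\rm op}\le8\Gamma$.*

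*Proof.* Let $\pi_1$ be adapted to $\mathcal U$. Then $\mathrm{tr}\,\mathsf K(\pi_1)\le2\Gamma\dim\mathcal U$. Let $\mathcal W$ be spanned by the top $\dim\mathcal U$ eigenvectors of $\mathsf K(\pi_1)$. On unit vectors of $\mathcal W^\perp$, the quadratic form of $\mathsf K(\pi_1)$ is at most $2\Gamma$.

Let $\pi_2$ be adapted to $\mathcal W$. Since $\Pi\preceq I$, the form of $\mathsf K(\pi_2)$ is at most $2\Gamma$ on unit vectors of $\mathcal W$.

For $\pi=(\pi_1+\pi_2)/2$ we have $H(\pi;\Theta_0)^{-1}\preceq2H(\pi_i;\Theta_0)^{-1}$ for $i=1,2$. By (F1), $\gamma(\mathcal U,\pi;\Theta_0)\le4\Gamma$, and the form of $\mathsf K(\pi)$ is at most $4\Gamma$ on both $\mathcal W$ and $\mathcal W^\perp$. As $\mathsf K(\pi)\succeq0$, its norm is at most $8\Gamma$. ∎

### A.5 Completing the Proof

Each run uses at most $2pTn$ samples, so the total is at most $N$.

Write $\mathcal A=\mathcal H(\Theta_\star)$, and note that $\sigma_{k_0+1}(\mathcal A)\le\sigma_{r+1}(\Theta_\star)$. Chain Lemma A.3 over the $p$ phases. The exponents are nonnegative and their sum has mean at most $16\eta p=1/10$. By Markov's inequality, with probability at least $9/10$,
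$$\|(I-\Pi)\mathcal A(I-\Pi)\|_{\rm op}\le e\,(\sigma_{r+1}(\Theta_\star)\vee\tau).\tag{9}$$
This is trivial if the search was skipped.

In Stage III, Lemmas A.1 and A.4 and (F1) bound both second-moment matrices of $\mathcal H(\xi)\Pi$ by $88g\Gamma$ in operator norm. They also bound the bias:
$$\|\mathcal H(H_0^{-1}b)\Pi\|_{\rm op}^2\le\frac{2g}n\cdot4\Gamma.$$
Since $pT\ge\log d$, (F2) gives $\|B-\mathcal A\Pi\|_{\rm op}\lesssim\epsilon$ with probability at least $9/10$. Now
$$\mathcal A=\mathcal A\Pi+(\mathcal A\Pi)^\top(I-\Pi)+(I-\Pi)\mathcal A(I-\Pi).$$
With (9), each run therefore has error $\lesssim\sigma_{r+1}(\Theta_\star)+\tau$ with probability at least $4/5$. By (F3), the selected output $\widetilde\Theta$ has this property with probability at least $1-\delta$. Weyl's inequality gives
$$\|\widehat\Theta-\Theta_\star\|_{\rm op}\le\sigma_{r+1}(\Theta_\star)+2\|\widetilde\Theta-\Theta_\star\|_{\rm op}.$$
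Finally, $n\ge N/(4pTM)$ and $p\asymp\log(2r)$, so
$$\tau^2\asymp\frac{p^4g\Gamma}n\lesssim\frac{g\,\mathrm{GL}_r\log^6(2r)\log d\,\log(2/\delta)}N.$$

It remains to treat $n=0$. For any design with $H=H(\pi;\Theta_\star)$ invertible,
$$\Delta\otimes\Delta\preceq\|\Delta\|_H^2H^{-1}\preceq L_\star\zeta^2H^{-1}\preceq gH^{-1}.$$
Apply (F1) to $\mathcal H(\Delta)z$, where $z$ is a leading unit eigenvector of $\mathcal H(\Delta)$, and minimize over $\pi$. This gives $\|\Delta\|_{\rm op}^2\le g\,\mathrm{GL}_1$, which suffices because $N<2pTM$. ∎

### A.6 Proof of Corollary 3.1

We use the selection principle of Lepski (1991). Spend half the budget on a design adapted to $\mathbb R^d$, and let $\widehat\Theta_\infty$ be $\Theta_0$ plus the Catoni estimate of $\mathbb E\xi$. By Lemma A.1, (2) and (F2), with probability $1-\delta/2$ its error is at most a known radius $\varepsilon_\infty\asymp\sqrt{g\,\mathrm{GL}_{\min}\log(d/\delta)/N}$.

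Let $J=1+\lceil\log_2d\rceil$. For each $k\in\{1,2,4,\dots,2^{J-1}\}$, run Algorithm 1 with rank $k$, budget $N/(2J)$ and failure probability $\delta/(2J)$, obtaining $\widehat\Theta_k$. Condition (2) still holds for these runs. Let $\varepsilon_k$ be the resulting error bound for matrices of rank at most $k$, expressed through $\mathrm{GL}_k(\Theta_0)\asymp\mathrm{GL}_k$.

Call a matrix $\Theta$ *consistent* if $\|\Theta-\widehat\Theta_k\|_{\rm op}\le\varepsilon_k$ for every grid value $k\ge\mathrm{rank}(\Theta)$ and for $k=\infty$. Output a consistent matrix of least rank, or zero if there is none. With probability $1-\delta$, $\Theta_\star$ is consistent. The output then has rank at most $r$, where we may assume $r\le d$. Its error is at most $2(\varepsilon_\infty\wedge\varepsilon_k)$ for the grid value $k\in[r,2r)$. Use $\mathrm{GL}_k\le4\,\mathrm{GL}_r$ and $\log(4J/\delta)\lesssim\log(d/\delta)$. ∎

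## B PROOF OF PROPOSITION 3.1 – EVALUATING $\mathrm{GL}_r$

We begin with a form of the design duality of Elfving (1952).

**Lemma B.1.** *For a subspace $\mathcal S$ and finitely many matrices $F_i$,*
$$\inf_{\pi\in\mathcal D}\sum_i\langle F_i,\Sigma_{\mathcal S}(\pi;\Theta)F_i\rangle=\sup\Big\{\Big(\sum_i\langle F_i,W_i\rangle\Big)^2:W_i\in\mathcal S,\ \sup_{\pi\in\mathcal D}\sum_i\|W_i\|_{H(\pi;\Theta)}^2\le1\Big\}.$$

*Proof.* By (3), the left side equals $\inf_H\sup_W\sum_i(2\langle F_i,W_i\rangle-\|W_i\|_H^2)$. Allowing singular Hessians does not change the infimum, because mixing in an invertible one with weight $\alpha$ multiplies the value by at most $1/(1-\alpha)$. The set of all Hessians is compact and convex. The expression is linear in $H$ and concave in $W$, so the minimax theorem exchanges the infimum and supremum. Optimizing the common scale of the $W_i$ gives the claim. ∎

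**Part 1.** Monotonicity and $\mathrm{GL}_d=\mathrm{GL}_{\min}$ follow from the definition. The comparison with $\mathrm{GL}_r^\circ$ follows by comparing Hessians.

Split a subspace of dimension at most $jr$ into at most $j$ orthogonal pieces of dimension at most $r$. Mix near-optimal designs for the pieces with equal weights. Mixing costs a factor $j$ on each piece. The inequality $z^\top\mathsf Vz\le j\sum_iz_i^\top\mathsf Vz_i$ for $z=\sum_iz_i$ costs another factor $j$.

**A one-sided formula.** For the rest of this appendix, $\dot\mu\equiv1$ and $G\sim\mathcal N(0,H(\pi)^{-1})$. Define
$$\phi(Z)=\inf_\pi\mathbb E\|GZ\|_F^2,\qquad\Phi=\sup\{\phi(Z):Z\in\mathbb R^{d_2\times r},\ \|Z\|_F\le1\},$$
and define $\Phi'$ in the same way with $G^\top$. We claim that
$$\Phi\vee\Phi'\le\mathrm{GL}_r^\circ\le2(\Phi\vee\Phi').\tag{10}$$
For the left inequality, take $\mathcal U=\{0\}\times\mathrm{span}(Z)$, and similarly for $\Phi'$.

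For the right inequality, write $\gamma(\mathcal U,\pi)=\max_Q\langle Q,\mathsf V(H(\pi)^{-1})\rangle$, where $Q\succeq0$ has trace one and is supported on $\mathcal U$. This expression is convex in $H$ and linear in $Q$, so the minimax theorem gives
$$\inf_\pi\gamma(\mathcal U,\pi)=\max_Q\inf_\pi\langle Q,\mathsf V(H(\pi)^{-1})\rangle.\tag{11}$$
Factor $Q=ZZ^\top$, where $Z$ has $r$ columns and blocks $Z_1,Z_2$. Then $\langle Q,\mathsf V\rangle=\mathbb E\|G^\top Z_1\|_F^2+\mathbb E\|GZ_2\|_F^2$. Mixing designs for the two terms bounds the infimum by $2\Phi'\|Z_1\|_F^2+2\Phi\|Z_2\|_F^2$. This proves (10).

Let $z_j$ be the columns of $Z$. Lemma B.1 with $F_{ij}=e_iz_j^\top$ gives
$$\phi(Z)=\sup\Big\{\Big(\sum_{i,j}e_i^\top W_{ij}z_j\Big)^2:\max_{X\in\mathcal X}\sum_{i,j}\langle X,W_{ij}\rangle^2\le1\Big\}.\tag{12}$$
We now show that, for both families, the supremum can be restricted to $W_{ij}=u_iw_j^\top$.

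**Part 2.** Let $\mathsf b(Z)=\inf_{\nu\in\mathcal P(\mathcal X_2)}\mathrm{tr}[Z^\top(\mathbb E_\nu zz^\top)^{-1}Z]$. A product design has a Kronecker-product Hessian, so $\phi(Z)\le\mathsf a(\mathcal X_1)\mathsf b(Z)$. Applying Lemma B.1 to each factor,
$$\mathsf a(\mathcal X_1)=\sup\Big\{\Big(\sum_ie_i^\top u_i\Big)^2:\max_{x\in\mathcal X_1}\sum_i\langle x,u_i\rangle^2\le1\Big\},\qquad\mathsf b(Z)=\sup\Big\{\Big(\sum_jz_j^\top w_j\Big)^2:\max_{z\in\mathcal X_2}\sum_j\langle z,w_j\rangle^2\le1\Big\}.$$
For such $u_i$ and $w_j$, the family $W_{ij}=u_iw_j^\top$ is feasible in (12) and its objective factorizes. So these families give the supremum, and $\phi(Z)=\mathsf a(\mathcal X_1)\mathsf b(Z)$. Maximizing over $Z$ by Cauchy–Schwarz gives $\Phi=\mathsf a(\mathcal X_1)\mathsf b_r(\mathcal X_2)$. Transposition and (10) finish the proof.

**Part 3.** Given a feasible family and an orthogonal $d_1\times d_1$ matrix $O$, put $W_{ij}^O=\sum_aO_{ai}O^\top W_{aj}$. This family is feasible, since
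$$\sum_{i,j}\langle X,W_{ij}^O\rangle^2=\sum_{a,j}\langle OX,W_{aj}\rangle^2\le1.$$
By convexity, its average over Haar-distributed $O$ is feasible. From $\mathbb E\,O_{ai}O_{cb}=\delta_{ac}\delta_{ib}/d_1$, that average is $e_iw_j^\top$ with $w_j=d_1^{-1}\sum_aW_{aj}^\top e_a$. It has the same objective value as the original family.

With $W=[w_1,\dots,w_r]$, the objective is $d_1^2\langle Z,W\rangle^2$ and the constraint is $\max_X\|XW\|_F\le1$. Hence $\Phi=d_1^2\,\mathsf b_r(\mathcal X)$. Transposition and (10) finish the proof. ∎

**Entries of Table 1.** For the Schatten-$q$ ball, Hölder's inequality shows that $\max_X\|XW\|_F$ is the Schatten norm of $W$ with exponent $(1/2-1/q)^{-1}$. Thus $\mathsf b_r=r^{2/q}$.

An $\ell_q$ ball with $q\le2$ contains the standard basis and lies in the Euclidean ball, so $\mathsf a=\bar d^{\,2}$ and $\mathsf b_{\bar d}=\bar d$. Hölder's inequality gives $\mathsf b_1=\bar d^{\,2/q-1}$. For $q=2$ we have $\mathsf b_r=r$.

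Since $\phi(Z)$ depends only on $ZZ^\top$, setting $r=\bar d$ gives the order of $\mathrm{GL}_{\min}$.

## C PROOF OF THEOREM 3.2 – ERROR BOUND OF `GL-Tangent`

For $A\in\mathcal S$, formula (3) implies $A\otimes A\preceq\|A\|_H^2\Sigma_{\mathcal S}$. Since $v_\bullet(A\otimes A)=\|A\|_\bullet^2$,
$$\|A\|_\bullet^2\le v_\bullet(\Sigma_{\mathcal S})\,\|A\|_H^2\qquad(A\in\mathcal S).\tag{13}$$
Also, $\|A\|_{H(\pi;\Theta_\star)}^2\le L_\star\|A\|_{\rm nuc}^2$ for every $A$ and $\pi$.

Write $\mathcal T_0=\mathcal T(\Theta_0)$ and $\mathcal T_\star=\mathcal T(\Theta_\star)$. Let $P_1,P_2$ be the projections that define $\mathcal T_0$. Put $\mathcal QA=P_1AP_2$, so that $\mathcal J=I-\mathcal Q$ is the orthogonal projection onto $\mathcal T_0$.

Let $U,V$ hold the singular vectors of $\Theta_\star$. Since $P_1\Theta_\star=P_1\Delta$ and $\Theta_\star P_2=\Delta P_2$, both $\|P_1U\|_{\rm nuc}$ and $\|P_2V\|_{\rm nuc}$ are at most $\zeta/\sigma$. For the same reason, $\mathcal Q\Delta=P_1\Delta\Theta_\star^+\Delta P_2$, where $\Theta_\star^+$ is the pseudoinverse. Every $A\in\mathcal T_\star$ equals $UU^\top A+(I-UU^\top)AVV^\top$. Therefore
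$$\|\mathcal Q\Delta\|_{\rm nuc}\le\frac{\zeta^2}\sigma,\qquad\|\mathcal QA\|_{\rm nuc}\le\frac{2\zeta}\sigma\|A\|_{\rm op}\quad(A\in\mathcal T_\star).\tag{14}$$

*Step 1: the estimated tangent space has comparable variance.* Choose $\pi'\in\mathcal D$ so that $\Sigma_\star=\Sigma_{\mathcal T_\star}(\pi';\Theta_\star)$ has $v_\bullet(\Sigma_\star)\le2\,\mathrm{TL}_\bullet$. Put $H=H(\pi';\Theta_\star)$. For $A\in\mathcal T_\star$, (13), (14) and (4) give
$$\|\mathcal QA\|_H\le\frac{2\zeta}\sigma\sqrt{2L_\star\mathrm{TL}_\bullet}\,\|A\|_H\le\frac12\|A\|_H.$$
Hence $\|\mathcal JA\|_H\ge\|A\|_H/2$. The two tangent spaces have equal dimension, so $\mathcal J$ maps $\mathcal T_\star$ onto $\mathcal T_0$. Formula (3) and Lemma A.1 now give
$$\Sigma_{\mathcal T_0}(\pi';\Theta_0)\preceq4e\,\mathcal J\Sigma_\star\mathcal J.$$
For any $G$ we have $(\mathcal JG)(\mathcal JG)^\top\preceq2GG^\top+2P_1GG^\top P_1$, and likewise for the transpose. Thus $v_\bullet(\mathcal J\Sigma_\star\mathcal J)\le4v_\bullet(\Sigma_\star)$. The design chosen by the estimator therefore has
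$$v_0:=v_\bullet(\Sigma_0)\le64e\,\mathrm{TL}_\bullet.$$

*Step 2: bias.* Let $H_0$ be the Hessian of the chosen design at $\Theta_0$. The operator $\Sigma_0H_0$ is the $H_0$-orthogonal projection onto $\mathcal T_0$, and $\Sigma_0H_0\Sigma_0=\Sigma_0$. By Lemma A.1,
$$\mathbb E\,\Sigma_0\Psi-\Delta=\Sigma_0b+\Sigma_0H_0\mathcal Q\Delta-\mathcal Q\Delta.$$
The first term has squared $\bullet$-norm at most $2R_s^2L_\star\zeta^4v_0$. By (13) and (14), the second has squared norm at most $v_0\|\mathcal Q\Delta\|_{H_0}^2\le eL_\star v_0\zeta^4/\sigma^2$.

Applying (13) to a rank-one matrix of unit norm in $\mathcal T_0$ gives $1\le eL_\star v_0$. So the third term obeys the same bound as the second. By (4), the squared bias is $\lesssim gv_0/N$.

*Step 3: fluctuation.* Lemma A.1 gives $\mathbb E\,\Sigma_0\Psi\otimes\Sigma_0\Psi\preceq11g\Sigma_0$. For the operator norm, apply (F2) with $v=11gv_0$. For the Frobenius norm, Chebyshev's inequality puts each block average within $2\sqrt{11gv_0/\lfloor N/M\rfloor}$ of its mean with probability at least $3/4$, and (F3) applies. As $\Theta_\star$ has rank $r$, the final truncation at most doubles the error. ∎

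## D PROOF OF THEOREM 4.1 – LOCAL MINIMAX LOWER BOUNDS

The following is a weighted form of Assouad's lemma. Arguments of this kind for adaptive sensing appear in Arias-Castro et al. (2013).

**Lemma D.1.** *Suppose that $\sum_i\langle F_i,A\rangle^2\le\|A\|_\bullet^2$ for all $A$, and that $\sup_{\pi\in\mathcal D}\sum_i\|W_i\|_{H(\pi;\Theta_\star)}^2\le1$. Let $c=\sum_i\langle F_i,W_i\rangle\ne0$. There are a finite set $\mathcal W\subset\mathrm{span}\{W_i\}$ and an $N_0$ such that, for $N\ge N_0$, every policy with designs in $\mathcal D$ and every estimator satisfy*
$$\max_{\Theta\in\Theta_\star+N^{-1/2}\mathcal W}\mathbb P_\Theta\Big(\|\widehat\Theta-\Theta\|_\bullet^2\ge\frac{gc^2}{96N}\Big)\ge\frac17.$$

*Proof.* Both hypotheses are preserved when the $F_i$, or the $W_i$, are recombined by an orthogonal matrix. By the singular value decomposition of the matrix $(\langle F_i,W_j\rangle)_{ij}$, we may therefore assume that $\langle F_i,W_j\rangle=c_i\delta_{ij}$, with $c_i\ge0$ and $\bar c=\sum_ic_i\ge|c|$. Discard the indices with $c_i=0$. Put
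$$w_i=\frac{c_i}{\bar c},\qquad a_i^2=\frac g{12Nw_i},\qquad\Theta_\omega=\Theta_\star+\sum_i\omega_ia_iW_i,\quad\omega_i\in\{\pm1\}.$$
For large $N$, $R_s\|\Theta_\omega-\Theta_\star\|_{\rm nuc}\le1$ for all $\omega$.

Let $\omega^{(i)}$ be $\omega$ with coordinate $i$ flipped. The KL divergence between two responses is a Bregman divergence of $m$ divided by $g$. For $\omega$ and $\omega^{(i)}$ at arm $X$, it is thus at most $(2e/g)\,a_i^2\,\dot\mu(\langle X,\Theta_\star\rangle)\langle X,W_i\rangle^2$. By the chain rule, for every $\omega$,
$$\sum_iw_i\,\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^{(i)}})\le\frac e{6N}\,\mathbb E_\omega\sum_{t=1}^N\sum_i\|W_i\|_{H(\pi_t;\Theta_\star)}^2\le\frac e6.$$
Pinsker's and Jensen's inequalities give $\sum_iw_i\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^{(i)}})\le\sqrt{e/12}<1/2$.

Let $\widehat\omega_i=\mathrm{sign}\langle F_i,\widehat\Theta-\Theta_\star\rangle$ and $h=\sum_iw_i\mathbf 1\{\widehat\omega_i\ne\omega_i\}\in[0,1]$. For uniformly random $\omega$, the two-point testing bound gives $\mathbb Eh\ge\frac12(1-\frac12)=\frac14$. Hence $\mathbb P(h\ge1/8)\ge1/7$. Finally,
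$$\|\widehat\Theta-\Theta_\omega\|_\bullet^2\ge\sum_ia_i^2c_i^2\,\mathbf 1\{\widehat\omega_i\ne\omega_i\}=\frac{g\bar c^2h}{12N}.\qquad∎$$

**Proof of (a).** We first find $F_i$ that satisfy the hypothesis of Lemma D.1 and
$$\inf_{\pi\in\mathcal D}\sum_i\langle F_i,\Sigma_{\mathcal T_\star}(\pi;\Theta_\star)F_i\rangle=\mathrm{TL}_\bullet.$$
For the Frobenius norm, take the standard basis. For the operator norm, the minimax argument behind (11) also applies to $\Sigma_{\mathcal T_\star}$, which is convex in $H$ by (3). It gives $Q=ZZ^\top$ of trace one with $\mathrm{TL}_{\rm op}=\inf_\pi\langle Q,\mathsf V(\Sigma_{\mathcal T_\star})\rangle$. Let the $F_i$ represent the entries of $A\mapsto\mathcal H(A)Z$. Then $\sum_i\langle F_i,A\rangle^2=\|\mathcal H(A)Z\|_F^2\le\|A\|_{\rm op}^2$.

Lemma B.1 provides $W_i\in\mathcal T_\star$ with $c^2\ge\mathrm{TL}_\bullet/2$. Lemma D.1 then gives the threshold $g\,\mathrm{TL}_\bullet/(192N)$ at one of finitely many matrices $\Theta_\star+W/\sqrt N$ with $W\in\mathcal T_\star$.

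It remains to restore the rank. Write $\Theta_\star=AB^\top$ and $W=A'B^\top+AB'^\top$, where all factors have $r$ columns. For large $N$,
$$\Theta=(A+A'/\sqrt N)(B+B'/\sqrt N)^\top$$
has rank $r$ and differs from $\Theta_\star+W/\sqrt N$ by $O(1/N)$. The KL divergence between the two $N$-sample laws is $O(1/N)$, uniformly over policies. For large $N$, passing to $\Theta$ therefore preserves the bound with $192$ replaced by $200$ and $1/7$ by $1/8$. ∎

**Proof of (b).** Transposing if necessary, assume $\Phi\ge\Phi'$ in (10). By Appendix B, there are a $Z$ with $\|Z\|_F\le1$ and a family $u_iw_j^\top$, $j\le r$, that is feasible in (12) with objective at least $\Phi/2\ge\mathrm{GL}_r^\circ/4$.

Apply Lemma D.1 with $F_{ij}=e_iz_j^\top$ and $W_{ij}=u_iw_j^\top/\sqrt{L_\star}$. Its first hypothesis holds because $\|AZ\|_F\le\|A\|_{\rm op}$, and its second follows from feasibility. Every matrix in the span of the $W_{ij}$ has rank at most $r$. Finally,
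$$c^2\ge\frac{\mathrm{GL}_r^\circ}{4L_\star}\ge\frac{\kappa_\star\mathrm{GL}_r}{4L_\star}.\qquad∎$$

**Passive designs in Table 1.** Let $\varrho=\max_{X\in\mathcal X}\|X\|_F$. For a fixed $\pi$, some unit vector $v$ has $\mathbb E_\pi\|Xv\|^2\le\varrho^2/\bar d$. Apply Lemma D.1 at $\Theta_\star=0$ with $F_i=e_iv^\top$ and $W_i=\sqrt{\bar d}\,e_iv^\top/\varrho$. The alternatives have rank one, and $c^2=\bar d^{\,3}/\varrho^2$. This is the order of $\mathrm{GL}_{\min}$ in each row of the table.
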